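# The Sample Complexity of Statistical Inference in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-optimal policy of a robust Markov decision process (MDP) can be learned from a number of samples nearly linear in the number $S$ of states. For a fixed model, the estimated robust value is also asymptotically normal. We determine how many samples are needed before confidence intervals of the length suggested by this limit can exist. Under a nondegeneracy condition and up to logarithmic factors, the answer for a given policy is $S^k$ for the Cressie–Read divergence of order $k$. This is $S$ for KL balls and $S^2$ for $\chi^2$ balls, while no sample size suffices for $L_1$ balls. For the optimal robust value, the answer is $S^{\max\{k,2\}}$ under $s$-rectangularity, and no sample size suffices under $(s,a)$-rectangularity. The lower bounds hold for all estimators. Above the thresholds we construct uniformly valid intervals with the efficient variance. For $k<2$ the plug-in interval can have vanishing coverage far above the threshold, and we replace it by an extrapolated form of robust value iteration.

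## 1 Introduction

A policy trained on data from one environment is often deployed in another. Robust MDPs [2, 3, 4] guard against this by scoring each policy under the least favorable transition kernel in a ball around a nominal kernel. Since the nominal kernel is estimated, the resulting guarantee is itself an estimate and should come with an error bar.

Yang, Zhang and Zhang [1] raised two statistical questions about robust MDPs: how many samples an accurate solution requires, and whether inference is possible. They draw $n$ transitions from each of the $SA$ state-action pairs, so $N=nSA$ in total. For the first question they obtained bounds quadratic in $S$, which have since been reduced to linear [5, 6]. For the second they proved central limit theorems with the model fixed and $n\to\infty$. Such theorems do not say when the intervals can be trusted. In their experiments with $S=20$ and $n=10$, the coverage of a 95% interval falls as low as 5.8%.

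The learning bounds do not settle this, because they control the error at the scale $n^{-1/2}$. When the process visits many states, the standard error of the robust value is of order $N^{-1/2}$, which is smaller by a factor of order $\sqrt S$. Every nonlinear effect of the robust Bellman operator must fall below this finer scale. We show that inference therefore has a sample complexity of its own, and we determine its exponent.

### 1.1 Contributions

Table 1 gives the sample size at which the robust value can be estimated at the rate $N^{-1/2}$, uniformly over nondegenerate models whose occupancy measure is spread over the states. The number of actions, the discount factor and the radius are held fixed.

| Uncertainty set | Given policy | Optimal, $s$-rectangular | Optimal, $(s,a)$-rectangular |
|---|---|---|---|
| KL ($k=1$) | $\widetilde\Theta(S)$ | $\widetilde\Theta(S^2)$ | impossible |
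| Cressie–Read, $1<k<2$ | $\widetilde\Theta(S^k)$ | $\widetilde\Theta(S^2)$ | impossible |
| $\chi^2$ ($k=2$) | $\widetilde\Theta(S^2)$ | $\widetilde\Theta(S^2)$ | impossible |
| Cressie–Read, $k>2$ | $\widetilde\Theta(S^k)$ | $\widetilde\Theta(S^k)$ | impossible |
| $L_1$ | impossible | impossible | impossible |

*Table 1: Sample complexity of inference (Theorem 3.3, Corollary 3.1 and Theorem 4.1). "Impossible" means that $\sqrt N$ times the minimax error diverges as $S\to\infty$, however large $n$ is. The last two columns assume $A\ge2$.*

There are four main conclusions.

(a) Inference can be polynomially harder than learning. For $\chi^2$ balls, the factor $S^2$ that later work removed from the learning bounds of [1] is necessary for inference.

(b) The exponent is set by the smoothness of the convex conjugate of the divergence. $L_1$ balls are the most favorable for learning [5] and the least favorable for inference.

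(c) $s$-rectangularity makes uniform inference on the optimal value possible without any gap between actions.

(d) The plug-in interval of [1] is polynomially suboptimal for KL balls. It needs about $S$ samples per pair, whereas polylogarithmically many suffice.

**Finite-sample results.** We expand two estimators around the efficient linear term and prove matching lower bounds. The upper bounds hold instance by instance, for every initial distribution. They need no mixing condition and no lower bound on transition probabilities.

**Asymptotic results.** We give variance estimators for which the Wald intervals remain valid as $S$ grows, down to the thresholds of Table 1 up to logarithms.

### 1.2 Related Work

**Robust MDPs.** Shi et al. [5] obtained nearly tight learning bounds for total variation and $\chi^2$ balls. Li, Wang and Si [6] obtained bounds linear in $SA$ for $s$-rectangular KL and Cressie–Read balls, in terms of the smallest positive transition probability. See [7] for recent work on KL balls. Duchi and Namkoong [8] found minimax rates for Cressie–Read robust risks of a single distribution. These results concern errors of order $n^{-1/2}$ or larger.

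**Inference for value functions.** The closest work is [1]. Wang and Zhang [9] prove a central limit theorem for an approximate robust algorithm. Bennett et al. [10] give efficient estimators for bounded likelihood ratios, assuming convergence rates for nuisance estimators. For ordinary MDPs, Mannor et al. [11] computed the second-order bias of the plug-in estimator. Ties between actions rule out regular estimators of an optimal value [12], and [13, 14] develop inference that allows ties. To our knowledge, the minimax dependence of inference on the number of states was not known for any robust MDP.

**Functional estimation.** Our lower bounds use the moment-matching method of [15, 16, 17]. The $L_1$ and $(s,a)$-rectangular impossibility results are close relatives of the bounds for the $\ell_1$ norm in [15, 16]. Combining estimators across sample sizes is the generalized jackknife [18, 19]. Koltchinskii [20] and Koltchinskii and Li [21] show how smoothness governs efficient estimation in high dimension. Applied with the total variation norm on transition rows, their bounds require $n\gg S$. Our estimator works for $n\ll S$, where the rows need not be consistently estimable. It uses fresh samples in each iteration, as in phased value iteration [22].

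## 2 Preliminaries

**Robust Markov decision processes.** There are $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$, a known initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The nominal kernel $P$ is unknown. We observe $n$ independent draws from each $P_{s,a}$, with empirical kernel $\widehat P$ and error $\Delta=\widehat P-P$. Distributions are row vectors, so $qU=\sum_xq(x)U(x)$.

For $q\ll p$ let $D_f(q\|p)=\sum_xp(x)f(q(x)/p(x))$, and fix $\rho>0$. As in [1], the $(s,a)$-rectangular set requires $D_f(Q_{s,a}\|P_{s,a})\le\rho$ for every pair. The $s$-rectangular set requires $\sum_aD_f(Q_{s,a}\|P_{s,a})\le A\rho$ for every state. The robust Bellman operator
$$
(T_PU)(s)=\max_{\pi_s\in\Pi_s}\min_{Q_s}\sum_a\pi_s(a)\big(R(s,a)+\gamma Q_{s,a}U\big)\tag{1}
$$
is a $\gamma$-contraction in the supremum norm. Its fixed point $V\in[0,H]^S$ is the robust value function [2, 3, 4]. We estimate $V(\mu)=\mu V$ for three targets:

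- **E**: $\Pi_s$ is a single point, given by a known policy, under either rectangularity.
- **O$_s$**: $\Pi_s$ is the whole simplex, under $s$-rectangularity.
- **O$_{sa}$**: $\Pi_s$ is the whole simplex, under $(s,a)$-rectangularity.

**Examples of uncertainty sets.** The $L_1$ ball has $f(x)=|x-1|$ and $\rho<2$. The Cressie–Read family is
$$
f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}\quad(1<k<\infty),\qquad f_1(x)=x\log x-x+1.
$$
Thus $f_1$ gives KL and $2f_2$ gives $\chi^2$. Put
$$
\beta=\frac{k}{k-1},\qquad\alpha=\min\{\beta,2\}-1.
$$
For KL, $\beta=\infty$, and terms such as $n^{-\beta/2}$ or $\epsilon^\beta$ are read as zero. The conjugate of $f_k$ on $[0,\infty)$ is
$$
\phi(y)=\tfrac1k\big[(1+(k-1)y)_+^\beta-1\big]\quad(k>1),\qquad\phi(y)=e^y-1\quad(k=1).
$$

**Nondegeneracy.** A *saddle pair* $(\pi,Q)$ is a saddle point of (1) at $U=V$ in every state. In the $(s,a)$-rectangular case we take every $Q_{s,a}$ to minimize $Q_{s,a}V$ over its own ball.

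**Assumption 2.1 ($\tau$-regularity).** Some saddle pair satisfies $\operatorname{Var}_{Q_{s,a}}(V)\ge\tau^2>0$ for all $(s,a)$.

Some assumption is needed, since for $k<2$ even a single robust expectation cannot be estimated uniformly at the rate $n^{-1/2}$ [8]. For a sufficient condition, take $p<3/4$ such that the Bernoulli divergence $D_f(3/4\,\|\,p)$ exceeds $A\rho$. Suppose $P_{s,a}(V\in I)\le p$ for all pairs and all intervals $I$ of length $4\tau$. Then the assumption follows from data processing and Chebyshev's inequality.

Throughout, $c,C>0$ depend only on $(f,\rho,\gamma,A,\tau)$. For the pair in Assumption 2.1, define
$$
\mathbf Q(s,\cdot)=\sum_a\pi_s(a)Q_{s,a},\qquad G=(I-\gamma\mathbf Q)^{-1},\qquad d=\mu G,\qquad S_{\rm eff}=\frac{H^2}{\|d\|_2^2}\in[1,S].
$$

**The dual problem.** Let $f=f_k$, and consider E or O$_s$ under $s$-rectangularity. Fix a state $s$ and drop it from subscripts. Let $\Theta$ be the convex set of $\theta=(b,t)\in\mathbb R^A\times\mathbb R_+^A$ with $t\ne0$ and $t/|t|_1\in\Pi_s$. Define
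$$
\psi_a(\theta,v)=\frac{t_aR_a+\gamma\,[\,b_a-\rho-\phi(b_a-t_av)\,]}{|t|_1},\qquad J(\theta;P,U)=\sum_aP_a\psi_a(\theta,U).
$$
The Lagrangian dual in [1, Appendix B], with multipliers $(\lambda,\eta)$ rewritten as $b=\eta/\lambda$ and $t=\pi_s/\lambda$, reads
$$
(T_PU)(s)=\sup_{\theta\in\Theta}J(\theta;P,U).\tag{2}
$$
Since $|t|_1J$ is concave, the superlevel sets of $J$ are convex.

**Lemma 2.1.** Under Assumption 2.1, $J(\cdot\,;P,V)$ has a maximizer $\theta^*$ with the following properties. Here $y_a=b_a^*-t_a^*V$, $w_a=\phi'(y_a)$ and $\psi_a^*=\psi_a(\theta^*,V)$.

(a) $\pi_s=t^*/|t^*|_1$, $Q_a(x)=w_a(x)P_a(x)$, and $\sum_aD_f(Q_a\|P_a)=A\rho$.

(b) $|\theta^*|\le C$ and $|t^*|_1\ge c$.

(c) $J(\theta;P,V)\le V(s)-c|\theta-\theta^*|^2$ for $\theta\in\Theta$ with $|\theta-\theta^*|\le1$.

(d) $\sigma_s^2:=\sum_a\operatorname{Var}_{P_a}(\psi_a^*)\in[c,C]$.

For a real or complex vector $\zeta$ of total mass zero, let $\|\zeta\|_V=\sup_v|\zeta(\{x:V(x)\le v\})|$.

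**Lemma 2.2.** Under Assumption 2.1, let $\widehat P=P+\Delta$ be any kernel and let $U=V+e$. Suppose $\max_a\|\Delta_a\|_V\le\epsilon$ and $\|e\|_\infty\le\epsilon$, where $\epsilon\le c$. Then
$$
(T_{\widehat P}U)(s)=V(s)+\sum_a\Delta_a\psi_a^*+\gamma\sum_a\pi_s(a)\widehat P_a(w_ae)+O(\epsilon^{1+\alpha}).\tag{3}
$$
Moreover, $J(\cdot\,;\widehat P,U)$ attains its maximum. For any maximizer $\widehat\theta$, put $\widehat\pi_s=\widehat t/|\widehat t|_1$, $\widehat w_a=\phi'(\widehat b_a-\widehat t_aU)$ and $\widehat Q_a(x)=\widehat w_a(x)\widehat P_a(x)$. Then
$$
|\widehat\theta-\theta^*|+\max_a\widehat P_a|\widehat w_a-w_a|\le C\epsilon^\alpha.\tag{4}
$$
Finally, $\widehat Q$ lies in the ball around $\widehat P$, and $(T_{\widehat P}U)(s)=\sum_a\widehat\pi_s(a)(R_a+\gamma\widehat Q_aU)$.

**Remark 2.1.** For E under $(s,a)$-rectangularity, (1) is a $\pi_s$-average of one-action operators. We apply every one-state statement with $A=1$ to each action and average. In particular, $\psi_a$ is multiplied by $\pi_s(a)$, and $\widehat\pi=\pi$. All proofs below then apply unchanged.

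**The efficient linear term.** Define
$$
\xi(s)=\sum_a\Delta_{s,a}\psi^*_{s,a},\qquad\sigma^2=n\operatorname{Var}(d\xi)=\sum_sd(s)^2\sigma_s^2.
$$
By Lemma 2.1(d), $c/S_{\rm eff}\le\sigma^2\le C/S_{\rm eff}$. For KL and $\chi^2$ balls, $\sigma^2$ is the asymptotic variance found in [1]. It is the delta-method variance of the maximum likelihood estimator, and hence the information bound.

## 3 Non-asymptotic Results

The proofs rest on three observations.

- The error at each state is about $n^{-1/2}$. The first-order errors average out across states, but systematic higher-order errors do not.
- Higher-order errors that are polynomial in the data have expectations polynomial in $1/n$. Extrapolation removes them.
- The singularity $(\cdot)_+^\beta$ of $\phi$ leaves an error of order $n^{-\beta/2}$, which no estimator removes beyond logarithmic factors. It equals $(nS)^{-1/2}$ when $nS=S^k$.

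### 3.1 Results with the plug-in estimator

Let $\widehat V$ be the fixed point of $T_{\widehat P}$.

**Theorem 3.1.** Let $f=f_k$ with $k\ge1$, let the target be E or O$_s$, and suppose Assumption 2.1 holds. If $n\ge C\log N$, then with probability at least $1-1/N$,
$$
\|\widehat V-V-G\xi\|_\infty\le C\Big(\frac{\log N}{n}\Big)^{\min\{\beta,2\}/2}.
$$

### 3.2 Results with the extrapolated estimator

Consider E with $1\le k<2$. Put
$$
L=\lceil2H\log N\rceil,\qquad m_0=\Big\lfloor\frac n{4L^3}\Big\rfloor,\qquad\mathcal I=\{m_0,m_0+1,\dots,4L^2m_0\}.
$$

**Lemma 3.1.** If $m_0\ge4L^2$, there are weights $(c_m)_{m\in\mathcal I}$ such that
$$
\sum_mc_m=1,\qquad\sum_mc_mm^{-j}=0\quad(1\le j\le L),\qquad\sum_m|c_m|\le2.
$$

The weights can be found by linear programming. Arrange the sample indices $1,\dots,n$ on a circle. For $m\in\mathcal I$ and a starting index $i$, take $L$ consecutive disjoint batches of $m$ indices. This is possible because $Lm\le n$. Let $\widehat P_0,\dots,\widehat P_{L-1}$ be their empirical kernels, and run
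$$
U_L=\widehat V,\qquad U_l=T_{\widehat P_l}U_{l+1}\quad(l=L-1,\dots,0),\qquad F_{m,i}=\mu U_0.\tag{5}
$$
The extrapolated estimator of $V(\mu)$ is
$$
\check V=\sum_{m\in\mathcal I}c_m\cdot\frac1n\sum_{i=1}^nF_{m,i}.
$$

**Theorem 3.2.** Let $f=f_k$ with $1\le k<2$, let the target be E, and suppose Assumption 2.1 holds. If $N\ge C$ and $n\ge\log^{14}N$, then
$$
\Big(\mathbb E\big[\check V-V(\mu)-d\xi\big]^2\Big)^{1/2}\le C\Big(\frac{\sigma}{\sqrt{n\log N}}+\frac{\log^CN}{n^{\beta/2}}\Big).
$$

For KL balls the last term is absent. Thus polylogarithmically many samples per pair already give the efficient variance.

### 3.3 Lower Bound

Let $\mathfrak M_S$ be the class of $\tau$-regular instances with $S$ states and $S_{\rm eff}\ge S/6$. For E, an instance includes its policy.

**Theorem 3.3 (Lower bound).** Fix $f,\rho,\gamma,A$, and let $\kappa$ be as in one of these cases:

(a) $f=f_k$ with $k>1$, any target, and $\kappa=\beta$.

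(b) $L_1$ balls, any target, and $\kappa=1$.

(c) $f=f_k$ with $k\ge1$, target O$_{sa}$, $A\ge2$, and $\kappa=1$.

(d) $f=f_k$ with $k\ge1$, target O$_s$, $A\ge2$, and $\kappa=2$.

For all sufficiently small $\tau$, all $S\ge C$ and all $n\ge1$, the following hold with
$$
\varepsilon=c\,n^{-\kappa/2}(\log S)^{-5\kappa}.
$$
Every estimator of $V(\mu)$ errs by more than $\varepsilon$ with probability at least $0.4$ on some instance of $\mathfrak M_S$. Every interval with coverage at least $0.95$ throughout $\mathfrak M_S$ has length at least $\varepsilon$ with probability at least $0.8$ on some instance.

In the hard instances, the occupancy measure is $O(1/S)$ at every state, for every policy and every kernel in the ball. So the obstruction is not poor coverage by the data.

Let $\mathfrak R(n,S)$ be the infimum of the errors that an estimator can guarantee with probability $3/4$ throughout $\mathfrak M_S$.

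**Corollary 3.1 (Minimax rate).** Let $f=f_k$. Put $\kappa=\beta$ for E, and $\kappa=\min\{\beta,2\}$ for O$_s$ with $A\ge2$. If $\tau$ is sufficiently small, $S\ge C$ and $n\ge\log^{14}N$, then
$$
c\Big(\frac1{\sqrt N}+\frac{n^{-\kappa/2}}{\log^CN}\Big)\le\mathfrak R(n,S)\le C\Big(\frac1{\sqrt N}+n^{-\kappa/2}\log^CN\Big).
$$

The two terms balance at $N=\widetilde\Theta(S^{\kappa/(\kappa-1)})$, which gives the finite entries of Table 1. In cases (b) and (c), Theorem 3.3 gives $\sqrt N\,\mathfrak R(n,S)\ge c\sqrt S/\log^5S$ for every $n$. This gives the remaining entries.

**Remark 3.1.** Suppose the $N$ pairs are instead drawn uniformly at random, as in an offline dataset. If $n\gg\log S$, then with high probability every pair is seen between $n/2$ and $2n$ times. The exponents in Table 1 are therefore the same.

## 4 Asymptotic Results

### 4.1 Uniformly valid confidence intervals

Let $\widehat\theta_s$ maximize the dual at $(\widehat P,\widehat V)$, and let $\widehat{\mathbf Q}$ be the state transition matrix of the resulting pair $(\widehat\pi,\widehat Q)$. The plug-in variance estimator is given by
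$$
\widehat\sigma_s^2=\sum_a\operatorname{Var}_{\widehat P_{s,a}}\psi_{s,a}(\widehat\theta_s,\widehat V),\qquad\widehat d=\mu(I-\gamma\widehat{\mathbf Q})^{-1},\qquad\widehat\sigma^2=\sum_s\widehat d(s)^2\widehat\sigma_s^2.
$$
For the extrapolated estimator, take one run of (5) with $m=m_0$. Let $\widehat{\mathbf Q}_l$ be the matrix obtained in the same way at $(\widehat P_l,U_{l+1})$, and set
$$
\widehat d_l=\gamma^l\mu\widehat{\mathbf Q}_0\cdots\widehat{\mathbf Q}_{l-1},\qquad\check d=\sum_{l<L}\widehat d_l,\qquad\check\sigma^2=\sum_s\check d(s)^2\widehat\sigma_s^2.
$$
Maximizers are selected by a fixed rule. If one does not exist, or a variance estimate vanishes, set that estimate to $1$.

**Theorem 4.1.** Let $f=f_k$, suppose Assumption 2.1 holds, and let $Z$ be standard normal.

(a) For E and O$_s$, and all $N\ge2$,
$$
\sup_x\Big|\mathbb P\Big(\frac{\sqrt n\,(\widehat V(\mu)-V(\mu))}{\widehat\sigma}\le x\Big)-\mathbb P(Z\le x)\Big|\le C\sqrt{\frac{S_{\rm eff}}{n^\alpha}}\,\log N.
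$$

(b) For E with $1\le k<2$, along any sequence of instances with $N\to\infty$ and $n\ge S_{\rm eff}^{k-1}\log^CN$,
$$
\frac{\sqrt n\,(\check V-V(\mu))}{\check\sigma}\xrightarrow{d}\mathcal N(0,1).
$$

Since $1/\alpha=\max\{k,2\}-1$ and $S_{\rm eff}\le S$, the Wald intervals attain every finite entry of Table 1.

### 4.2 Failure of the plug-in interval

**Theorem 4.2.** Fix $k\ge1$, $\rho$, $\gamma$ and $A$, and let $\tau$ be sufficiently small. There are $(s,a)$-rectangular instances of E in $\mathfrak M_S$ with the following property. If $S\to\infty$, $n/\log S\to\infty$ and $n/S\to0$, then the coverage of $\widehat V(\mu)\pm1.96\,\widehat\sigma/\sqrt n$ tends to zero.

For KL balls and $\log^CS\le n\ll S$, the plug-in interval thus has coverage tending to $0$ on these instances. The interval $\check V\pm1.96\,\check\sigma/\sqrt n$, computed from the same data, has coverage tending to 95%.

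## 5 Discussion

We have determined the exponent of the sample complexity of inference for Cressie–Read and $L_1$ balls, under both forms of rectangularity. Two features of the Bellman operator set it. One is that the worst-case kernel can drop a transition. The other is that an action can enter the support of the optimal policy.

Several questions remain. We have not optimized the logarithms or tracked the dependence on $A$, $H$ and $\tau$, so Theorem 3.2 does not give practical sample sizes. Our lower bounds concern a fixed sampling design and do not cover adaptively chosen queries. Finally, the hard instances place many states near a singularity, and margin conditions should lead to smaller exponents.

# Appendix

We use the inequalities of Hoeffding, McDiarmid, Efron–Stein and Berry–Esseen in their standard forms. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb P(\|\Delta_{s,a}\|_V>\epsilon)\le2e^{-2m\epsilon^2}$ for $m$ samples. Markov's polynomial inequality gives $\|q'\|_\infty\le2r^2\|q\|_\infty/|I|$ for a polynomial $q$ of degree at most $r$ on an interval $I$.

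## A Proofs of Section 2

If $\zeta$ has total mass zero and $g$ has total variation $\mathrm{TV}(g)$ on $[0,H]$, summation by parts gives
$$
|\zeta\,g(V)|\le\|\zeta\|_V\,\mathrm{TV}(g).\tag{6}
$$
Let $B(y',y)=\phi(y')-\phi(y)-\phi'(y)(y'-y)$. For $y,y'$ in a fixed bounded interval,
$$
c\,\phi'(y)(y'-y)^2\le B(y',y)\le C|y'-y|^{1+\alpha},\qquad B(y',y)\ge c\,|\phi'(y')-\phi'(y)|^{1+1/\alpha}.\tag{7}
$$
Indeed, $B$ is the integral of $|\phi'(u)-\phi'(y)|$ over $u$ between $y$ and $y'$, and $\phi'$ is $\alpha$-Hölder. This gives the upper bound. With $\delta=|\phi'(y')-\phi'(y)|$, the integrand is at least $\delta/2$ within distance $c\delta^{1/\alpha}$ of $y'$, which gives the last bound.

The first bound follows from $|\phi'(u)-\phi'(y)|\ge c\,\phi'(y)|u-y|$. For KL this is clear. For $k>1$ it is trivial when $\phi'(y)=0$. Otherwise apply $|x_+^{\beta-1}-1|\ge c\min\{1,|x-1|\}$ to $x=(1+(k-1)u)/(1+(k-1)y)$.

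**Proof of Lemma 2.1.** (a) By Slater's condition there is a multiplier $\lambda\ge0$ such that each $Q_a$ minimizes $\pi_s(a)\,qV+\lambda D_f(q\|P_a)$ over distributions $q\ll P_a$. If $\lambda=0$, then $V$ is constant on the support of $Q_a$ whenever $\pi_s(a)>0$, contrary to Assumption 2.1. So $\lambda>0$ and the divergence constraint is active.

Put $t^*=\pi_s/\lambda$, and choose $b_a^*$ so that $P_aw_a=1$. Then $w_a$ minimizes $f(w)-y_aw$ pointwise. By strict convexity it is the density of $Q_a$. Since $\phi(y_a)=w_ay_a-f(w_a)$,
$$
\sum_a\big[b_a^*-\rho-P_a\phi(y_a)\big]=\sum_at_a^*Q_aV.
$$
Hence $J(\theta^*;P,V)=V(s)$, and $\theta^*$ is a maximizer by (2).

(b) Since $P_aw_a=1$, the function $y_a$ takes both a nonpositive and a nonnegative value. So $0\le b_a^*\le t_a^*H$ and $|y_a|\le t_a^*H$. Where $w_a>0$,
$$
w_ay_a=w_af'(w_a)=kf(w_a)+w_a-1.
$$
Thus $Q_a|y_a|\le kA\rho+2$, and
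$$
(t_a^*)^2\tau^2\le Q_ay_a^2\le t_a^*H(kA\rho+2).
$$
This bounds $\theta^*$. The identity $A\rho=\sum_aP_af(\phi'(y_a))$, together with $|y_a|\le|t^*|_1H$, gives $|t^*|_1\ge c$.

(c) The function $K(\theta)=|t|_1(V(s)-J(\theta;P,V))$ equals $\gamma\sum_aP_a\phi(b_a-t_aV)$ plus an affine function. It is minimized over $\Theta$ at $\theta^*$, so $\nabla K(\theta^*)\cdot(\theta-\theta^*)\ge0$. By (7),
$$
K(\theta)\ge\gamma\sum_aP_aB(b_a-t_aV,y_a)\ge c\sum_aQ_a\big[(b_a-b_a^*)-(t_a-t_a^*)V\big]^2\ge c|\theta-\theta^*|^2.
$$
The last step uses $\operatorname{Var}_{Q_a}V\ge\tau^2$ and $0\le V\le H$.

(d) The upper bound follows from (b). For the lower bound choose $a$ with $P_af(w_a)\ge\rho$. As $w_a$ is bounded, $f(w_a)\le C|w_a-1|$, so $\operatorname{Var}_{P_a}(w_a)\ge c$. Up to an additive constant, $\psi_a^*=-\gamma w_a^k/(k|t^*|_1)$. Apply $|x^k-x'^k|\ge|x-x'|^k$ to two independent copies of $w_a$. Jensen's inequality then gives $2\operatorname{Var}(w_a^k)\ge(2\operatorname{Var}w_a)^k$. ∎

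**Proof of Lemma 2.2.** Near $\theta^*$, the function $v\mapsto\nabla_\theta\psi_a(\theta,v)$ is $\alpha$-Hölder and has bounded variation. By (6), the gradient of $J(\cdot\,;\widehat P,U)-J(\cdot\,;P,V)$ is therefore $O(\epsilon^\alpha)$ there. If $|\theta-\theta^*|=r\le c$, Lemma 2.1(c) gives
$$
J(\theta;\widehat P,U)-J(\theta^*;\widehat P,U)\le-cr^2+C\epsilon^\alpha r.
$$
This is negative when $r$ is a large constant multiple of $\epsilon^\alpha$. By convexity of superlevel sets, the left side is negative at all larger distances too. So maximizers exist and satisfy $|\widehat\theta-\theta^*|\le C\epsilon^\alpha$.

Define $\bar J\ge J$ by replacing $\phi$, for action $a$ and next state $x$, with its tangent line at $y_a(x)$. Lemma 2.1(a) and the saddle property give
$$
\bar J(\theta;P,V)=\sum_a\frac{t_a}{|t|_1}(R_a+\gamma Q_aV)\le V(s),
$$
with equality at $\theta^*$. Let $E(\theta)=\bar J(\theta;\widehat P,U)-\bar J(\theta;P,V)$. By (6), $|t|_1E(\theta)$ is affine with coefficients $O(\epsilon)$. So $E$ is $C\epsilon$-Lipschitz near $\theta^*$. Also
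$$
E(\theta^*)=\sum_a\Delta_a\psi_a^*+\gamma\sum_a\pi_s(a)\widehat P_a(w_ae).
$$
Evaluating $J$ and $\bar J$ at $(\widehat P,U)$, and using the upper bound in (7) for the first step, we get
$$
V(s)+E(\theta^*)-C\epsilon^{1+\alpha}\le J(\theta^*)\le J(\widehat\theta)\le\bar J(\widehat\theta)\le V(s)+E(\theta^*)+C\epsilon^{1+\alpha}.
$$
This proves (3). It also shows that $\sum_a\widehat P_aB(\widehat b_a-\widehat t_aU,y_a)\le C\epsilon^{1+\alpha}$. The last bound in (7) and Jensen's inequality now give (4).

Stationarity in $b_a$ gives $\widehat P_a\widehat w_a=1$. Stationarity along the ray through $\widehat\theta$ gives $\sum_a\widehat P_af(\widehat w_a)=A\rho$. The final identity follows as in Lemma 2.1(a). ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Put $\epsilon=C\sqrt{\log N/n}$. With $C$ large, the $O(SA)$ concentration bounds below hold together with probability at least $1-1/N$.

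By DKW, $\|\Delta_{s,a}\|_V\le\epsilon$ for all pairs, so $\|\xi\|_\infty\le C\epsilon$. Equation (3) with $e=0$ gives $\|T_{\widehat P}V-V\|_\infty\le C\epsilon$. By contraction, $e=\widehat V-V$ satisfies $\|e\|_\infty\le C\epsilon$. Define
$$
\widetilde{\mathbf Q}(s,x)=\sum_a\pi_s(a)w_{s,a}(x)\widehat P_{s,a}(x).\tag{8}
$$
This matrix is nonnegative, has mean $\mathbf Q$, and has row sums at most $1+C\epsilon$. Applying (3) again shows that $r=e-G\xi$ satisfies
$$
r=\gamma\widetilde{\mathbf Q}r+\gamma(\widetilde{\mathbf Q}-\mathbf Q)G\xi+O(\epsilon^{1+\alpha}).
$$

Fix $s$, and let $\xi^{-s}$ be $\xi$ with its $s$th entry set to zero. Then $G\xi=G\xi^{-s}+\xi(s)G(\cdot,s)$. Both $G\xi^{-s}$ and $G(\cdot,s)$ are independent of the samples from $s$. Hoeffding's inequality gives
$$
\big|(\widetilde{\mathbf Q}-\mathbf Q)(s,\cdot)\,G\xi\big|\le C\epsilon\big(\|G\xi^{-s}\|_\infty+H|\xi(s)|\big)\le C\epsilon^2.
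$$
Since $\gamma(1+C\epsilon)\le(1+\gamma)/2$, we conclude that $\|r\|_\infty\le C\epsilon^{1+\alpha}$. ∎

### B.2 Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** We use a classical discretization argument; compare [23]. Every point of $[0,1/m_0]$ is within $1/(4L^2m_0)$ of some $1/m$ with $m\in\mathcal I$. For a polynomial $q$ of degree at most $L$, Markov's inequality gives
$$
\|q\|_\infty\le\max_{m\in\mathcal I}|q(1/m)|+\tfrac12\|q\|_\infty.
$$
Hence $|q(0)|\le2\max_m|q(1/m)|$. By the Hahn–Banach theorem there are weights with $\sum_m|c_m|\le2$ and $q(0)=\sum_mc_mq(1/m)$ for all such $q$. ∎

For the rest of this subsection put $\epsilon=L/\sqrt{m_0}$. The hypotheses imply that $L$ is large and $\epsilon\le L^{-4}$. Let $F_m$ be the output of one run of (5) started from $U_L=V$. Changing the starting point changes the output by at most $H\gamma^L\le HN^{-2}$.

Write $\Delta_l=\widehat P_l-P$. Let $\mathcal E$ be the event that $\|\Delta_{l,s,a}\|_V\le\epsilon$ for all $l,s,a$. By DKW, $\mathbb P(\mathcal E^c)\le e^{-L^2}$.

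We first approximate the Bellman operator by a holomorphic map.

**Lemma B.1.** There is a constant $C_1$ with the following property. Fix $K\ge3$, let $\epsilon$ be sufficiently small given $K$, and fix a state $s$. Consider complex vectors $\zeta_a$ of total mass zero and $e\in\mathbb C^S$ with
$$
\|\zeta_a\|_1<6,\qquad\|\zeta_a\|_V<3\epsilon,\qquad\|e\|_\infty<K\epsilon.
$$
On this domain there is a holomorphic function $\Psi_s(\zeta,e)$, real at real arguments, such that:

(a) $\big|\Psi_s(\zeta,e)-\gamma\sum_a\pi_s(a)(P_a+\zeta_a)(w_ae)\big|\le C_1\epsilon$.

(b) If $P+\zeta$ is a kernel and $e$ is real, then $\big|V(s)+\Psi_s(\zeta,e)-(T_{P+\zeta}(V+e))(s)\big|\le C_K\epsilon^\beta$.

**Proof.** Since the policy is fixed, $\Theta$ is an open subset of the linear space $\{(b,t):t\in\mathbb R\pi_s\}$. We differentiate in orthonormal coordinates on this space, and read $|t|_1$ as $\sum_at_a$. As $\beta>2$, the function $J(\cdot\,;P,V)$ is twice continuously differentiable. By Lemma 2.1(c), its gradient at $\theta^*$ vanishes and its Hessian there satisfies $M\preceq-cI$.

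Choose $K'$ large relative to $K$, and then $K''$ large relative to $K'$. Let $\mathcal B$ be the closed complex ball of radius $K'\epsilon$ around $\theta^*$, and put $h=K''\epsilon$.

For $k>1$, call $(a,x)$ *inactive* if $1+(k-1)y_a(x)<h$. For these pairs replace $\phi$ by the constant $-1/k$. At real points within distance $h$ of $y_a(x)$, this changes $\phi,\phi',\phi''$ by $O(h^\beta)$, $O(h^{\beta-1})$, $O(h^{\beta-2})$ respectively. For KL no pair is inactive.

For every other pair, $\phi$ extends holomorphically to the disc of radius $h/2$ around $y_a(x)$. On this disc $\phi''$ is bounded and varies by $O(h^\nu)$, where $\nu=\min\{\beta-2,1\}$. For $\theta\in\mathcal B$, the argument $b_a-t_a(V(x)+e(x))$ stays in the disc.

Let $J^h(\theta)$ be the modified objective at $(P+\zeta,V+e)$. Compare each integrand with the unmodified one at $(\theta^*,V)$, using $\|P_a+\zeta_a\|_1\le7$. Then apply (6) to the unmodified integrand. This gives
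$$
\sup_{\mathcal B}\|\nabla^2J^h-M\|\le C(h^\nu+\epsilon),\qquad|\nabla J^h(\theta^*)|\le C(K\epsilon+h^{\beta-1}),
$$
$$
J^h(\theta^*)=V(s)+\gamma\sum_a\pi_s(a)(P_a+\zeta_a)(w_ae)+O(\epsilon+h^2).
$$
Once $h$ is small, these constants do not depend on $K,K',K''$. For small $\epsilon$ we have $h^{\beta-1}\le\epsilon$ and $h^2\le\epsilon$.

It follows that $\theta\mapsto\theta-M^{-1}\nabla J^h(\theta)$ is a $\frac12$-contraction of $\mathcal B$ into itself. Its iterates from $\theta^*$ are holomorphic in $(\zeta,e)$. They converge uniformly to a stationary point $\theta(\zeta,e)$, which is real at real arguments. Set
$$
\Psi_s(\zeta,e)=J^h(\theta(\zeta,e))-V(s).
$$
Since $J^h$ varies by $O(h^2)$ on $\mathcal B$, part (a) follows.

In case (b), $|t|_1J^h$ is concave on the real part of $\mathcal B$, so the stationary point maximizes $J^h$ there. On that set $|J^h-J|\le Ch^\beta$. By Lemma 2.2 the set also contains a global maximizer of $J$. This proves (b). ∎

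**Lemma B.2 (Bias).** $\big|\sum_mc_m\mathbb EF_m-V(\mu)\big|\le C(\epsilon^\beta+1/N)$.

**Proof.** Take $K=3H(C_1+1)$. For $\zeta=(\zeta_0,\dots,\zeta_{L-1})$ define
$$
e_L=0,\qquad e_l=\Psi(\zeta_l,e_{l+1}),\qquad\Phi(\zeta)=\mu e_0.
$$
By Lemma B.1(a), the bound $\|e_{l+1}\|_\infty<K\epsilon$ passes to $e_l$ provided that
$$
\max_{s,a}|\zeta_{l,s,a}(w_{s,a}e_{l+1})|\le\epsilon.\tag{9}
$$
This holds automatically when all rows of $\zeta$ have $\ell_1$ norm below $\epsilon$. On that neighborhood of zero, $\Phi$ is therefore holomorphic and bounded by $1$.

Let $\Phi_j$ be the homogeneous part of degree $j$ in its Taylor series. It does not depend on $m$. For every realization of $\mathbf\Delta=(\Delta_l)_{l<L}$, Cauchy's estimate gives
$$
|\Phi_j(\mathbf\Delta)|\le(2/\epsilon)^j\le e^{Lj/4}.\tag{10}
$$

We next show that, with high probability, the recursion at $\zeta=u\mathbf\Delta$ is valid on a disc of radius greater than $2$. Suppose $e_{l+1}(u)$ is holomorphic, with norm below $K\epsilon$, for $|u|<2+(l+2)/L$. On the smaller disc $|u|<2+(l+1)/L$ it is $LK\epsilon$-Lipschitz.

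Take an $L^{-2}$-net of the smaller disc with $O(L^4)$ points. The function $e_{l+1}$ depends only on batches after $l$. Condition on these batches, and apply DKW to batch $l$ and Hoeffding's inequality at each net point. Outside an event of probability $CSAL^4e^{-2L^2}$, we obtain $\|\Delta_{l,s,a}\|_V\le\epsilon$ and
$$
|\Delta_{l,s,a}(w_{s,a}e_{l+1}(u))|\le CK\epsilon(\epsilon+1/L)\le\epsilon/3
$$
throughout the smaller disc. As $|u|<3$, condition (9) holds and the induction continues.

So with probability at least $1-e^{-L^2}$, the function $\mu e_0(u)$ is holomorphic and bounded by $1$ on a neighborhood of $|u|\le2$. On this event $|\Phi_j(\mathbf\Delta)|\le2^{-j}$. Lemma B.1(b) and contraction also give $|F_m-V(\mu)-\mu e_0(1)|\le C\epsilon^\beta$. Using (10) on the complement, and $2^{-L}\le1/N$, we get
$$
\Big|\mathbb EF_m-V(\mu)-\sum_{j=0}^L\mathbb E\Phi_j(\mathbf\Delta)\Big|\le C(\epsilon^\beta+1/N).
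$$
Lemma B.1(b) at $\zeta=0$ similarly gives $|\Phi_0|\le C\epsilon^\beta$.

Finally, $\mathbf\Delta$ is an average of $m$ independent centered vectors whose common law does not depend on $m$. For $j\ge1$, expand $\Phi_j$ multilinearly and group terms by which sample indices coincide. Patterns with a singleton have mean zero. A pattern with $b\le j/2$ blocks contributes a constant times $m(m-1)\cdots(m-b+1)/m^j$.

Hence $\mathbb E\Phi_j(\mathbf\Delta)$ is a polynomial in $1/m$ of degree at most $j$, with no constant term. For $1\le j\le L$, the weights $c_m$ annihilate it. ∎

Put $d_l=\gamma^l\mu\mathbf Q^l$ and $\omega=(L^3\epsilon)^{\beta-1}$. Then $\omega\le1/L$, and $\omega=0$ for KL.

**Lemma B.3 (Occupancy).** There is a random variable $Y\ge0$ with $\mathbb EY\le C(L^{-4}\|d\|_2^2+\omega^2)$ and the following property. On $\mathcal E$, for any starting point with $\|U_L-V\|_\infty\le\epsilon$,
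$$
\sum_{l<L}\|\widehat d_l-d_l\|_2^2\le Y.
$$

**Proof.** Define $\widetilde{\mathbf Q}_l$ by (8) from batch $l$, and put $\widetilde d_l=\gamma^l\mu\widetilde{\mathbf Q}_0\cdots\widetilde{\mathbf Q}_{l-1}$. Then
$$
\widetilde d_l-d_l=\sum_{j<l}\gamma\,\widetilde d_j(\widetilde{\mathbf Q}_j-\mathbf Q)(\gamma\mathbf Q)^{l-j-1}
$$
is a sum of martingale differences. The rows of $\widetilde{\mathbf Q}_j$ are independent averages of $m$ vectors of bounded $\ell_1$ norm, and multiplication by $\mathbf Q$ does not increase that norm. Therefore
$$
\mathbb E\|\widetilde d_l-d_l\|_2^2\le\frac Cm\sum_{j<l}\mathbb E\|\widetilde d_j\|_2^2.
$$
Sum over $l$, and use $\sum_l\|d_l\|_2^2\le\|d\|_2^2$ and $L/m\le L^{-8}$. Rearranging gives
$$
\sum_{l<L}\mathbb E\|\widetilde d_l-d_l\|_2^2\le CL^{-8}\|d\|_2^2.\tag{11}
$$

On $\mathcal E$, contraction gives $\|U_l-V\|_\infty\le C\epsilon$ for all $l$. By (4) with $\alpha=1$, the arguments of $\phi'$ in $\widehat w$ and $w$ differ by $O(\epsilon)$. If $k=1$, or if $1+(k-1)y_a(x)\ge CL^3\epsilon$, this implies $|\widehat w-w|\le L^{-3}w$. At all other entries, both $w$ and $\widehat w$ are at most $C\omega$.

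Form $\mathbf Q_l'$ by using $\widehat w$ at entries of the first kind and $w$ at the others. Define $d_l'$ from these matrices. Then $|d_l'-\widetilde d_l|\le2L^{-2}\widetilde d_l$ entrywise. The rows of $\widehat{\mathbf Q}_l-\mathbf Q_l'$ have $\ell_1$ norm at most $C\omega\le C/L$, and $\widehat{\mathbf Q}_l$ is stochastic. Telescoping gives $\|\widehat d_l-d_l'\|_1\le Cl\gamma^l\omega$. We may therefore take
$$
Y=C\sum_{l<L}\big(\|\widetilde d_l-d_l\|_2^2+L^{-4}\|\widetilde d_l\|_2^2\big)+C\omega^2,
$$
and (11) bounds its mean. ∎

Let $\xi_l(s)=\sum_a\Delta_{l,s,a}\psi_{s,a}^*$ and $W_m=F_m-\sum_{l<L}d_l\xi_l$.

**Lemma B.4 (Variance).** $\operatorname{Var}(W_m)\le\frac Cm\big(L^{-4}\|d\|_2^2+\omega^2\big)+CN^{-2}$.

**Proof.** Replace one observation $X$, from pair $(s,a)$ in batch $l$, by an independent copy $X'$. Mark the resulting quantities with primes, and work on $\mathcal E\cap\mathcal E'$.

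The vector $U_l-U_l'$ vanishes except at $s$; call that entry $\delta$. The two dual objectives at $s$ differ by
$$
\frac1m\big[\psi_a(\theta,U_{l+1}(X))-\psi_a(\theta,U_{l+1}(X'))\big].
$$
Both maximizers are within $C\epsilon$ of $\theta^*$, so
$$
\delta=\frac1m\big[\psi_a^*(X)-\psi_a^*(X')+O(\epsilon)\big].
$$
For $j<l$ both runs use the same ball, and each run's minimizing kernel is feasible for the other. Hence
$$
\gamma\widehat{\mathbf Q}_j(U_{j+1}-U_{j+1}')\le U_j-U_j'\le\gamma\widehat{\mathbf Q}_j'(U_{j+1}-U_{j+1}').
$$
Iterating gives $\delta\,\widehat d_l(s)\le F_m-F_m'\le\delta\,\widehat d_l'(s)$. Consequently
$$
|W_m-W_m'|\le\frac Cm\Big(|\widehat d_l(s)-d_l(s)|+|\widehat d_l'(s)-d_l(s)|+\epsilon\,d_l(s)\Big).
$$

The primed and unprimed data have the same law. There are $LSAm\le N$ observations, and $|W_m|\le C$ always. The Efron–Stein inequality therefore gives
$$
\operatorname{Var}(W_m)\le\frac Cm\big(\mathbb EY+\epsilon^2\|d\|_2^2\big)+CNe^{-L^2}.
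$$
Apply Lemma B.3. ∎

**Proof of Theorem 3.2.** Averaged over the $n$ starting indices, each batch gives equal weight to every observation. So the average of $\sum_ld_l\xi_l$ is $\sum_{l<L}d_l\xi=d\xi+O(N^{-2})$. Since $\mathbb EW_m=\mathbb EF_m$,
$$
\check V-V(\mu)-d\xi=\Big[\sum_mc_m\mathbb EF_m-V(\mu)\Big]+\sum_m\frac{c_m}n\sum_i(W_{m,i}-\mathbb EW_m)+O(N^{-2}).
$$
Apply Lemmas B.2 and B.4 and Minkowski's inequality, using $\sum_m|c_m|\le2$ and $m\ge n/(8L^3)$. The $L^2$ norm is at most
$$
C\Big(\frac{\|d\|_2}{\sqrt{nL}}+L^Cn^{-\beta/2}+\frac1N\Big).
$$
The theorem follows because $\sigma\ge c\|d\|_2\ge c/\sqrt S$. ∎

### B.3 Proofs of Section 3.3

Fix $p_*\in(0,1)$ and a small constant $c_0>0$. Put
$$
M=\lfloor S/5\rfloor,\qquad h=\frac{c_0}{\sqrt n},\qquad I=[p_*-h,p_*+h],\qquad r=\lceil\log S\rceil,\qquad\delta=hr^{-5}.
$$
We require $I\subset(0,1)$ and $nAh^2\le p_*(1-p_*)$. A continuous function $F$ on $I$ has a *kink of order* $\kappa\ge1$ if three conditions hold:

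- Its oscillation on $I$ is at most $Ch^\kappa$.
- It agrees with an affine function on one half of $I$.
- On the other half, at distance $\delta$ from $p_*$, it differs from that affine function by at least $c\delta^\kappa$.

**Lemma B.5.** Let $F$ have a kink of order $\kappa$. Suppose we observe $n'\le nA$ independent Bernoulli$(p_i)$ variables for each of the unknown $p_1,\dots,p_M\in I$. Then both conclusions of Theorem 3.3 hold for the target $M^{-1}\sum_iF(p_i)$.

**Proof.** Subtract a constant so that $\|F\|_\infty\le Ch^\kappa$. Let $q$ be a best uniform approximation of degree at most $r$, with error $E$. Then $\|q\|_\infty\le2\|F\|_\infty$.

Take a finite difference of order $j=\lceil2\kappa\rceil$ and step $\delta$. Let its first node be the distinguished point, and let its other nodes lie in the affine half. For $F$ this difference has magnitude at least $c\delta^\kappa$. Applying Markov's inequality $j$ times to $q$ gives
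$$
c\delta^\kappa\le2^jE+C(\delta r^2/h)^jh^\kappa\le2^jE+Cr^{-\kappa}\delta^\kappa.
$$
So $E\ge c\delta^\kappa$ for large $S$.

By the Hahn–Banach and Riesz theorems, there are probability measures $\Lambda_0,\Lambda_1$ on $I$ with the same first $r$ moments and $\Lambda_1F-\Lambda_0F=2E$. Let $\mathbb B_p$ be the law of the $n'$ Bernoulli variables, and let $\mathbb B_{\Lambda_0},\mathbb B_{\Lambda_1}$ be its mixtures. We have
$$
\sum\frac{\mathbb B_p\mathbb B_{p'}}{\mathbb B_{p_*}}=\Big(1+\frac{(p-p_*)(p'-p_*)}{p_*(1-p_*)}\Big)^{n'}.
$$
Expanding the power and using the matched moments gives
$$
\sum\frac{(\mathbb B_{\Lambda_0}-\mathbb B_{\Lambda_1})^2}{\mathbb B_{p_*}}\le4\sum_{i>r}\binom{n'}i\Big(\frac{h^2}{p_*(1-p_*)}\Big)^i\le\frac4{r!}.
$$
Under the two product priors, the laws of the data are thus within total variation distance $M/\sqrt{r!}\to0$.

Under prior $i\in\{0,1\}$, Chebyshev's inequality puts the target within $E/2$ of $\Lambda_iF$, except with probability $Cr^{10\kappa}/M\to0$. An estimator with error at most $E/4$ and success probability $0.6$ would therefore give two disjoint events, each of probability at least $0.6-o(1)$ under one mixture. This is impossible. Similarly, an interval with coverage $0.95$ meets both neighborhoods with probability at least $0.9-o(1)$. Its length is then at least $E$. ∎

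**Proof of Theorem 3.3.** As in the lower bound of [1], let $g(p)=\min\{q:D_f(q\|p)\le\rho\}$ for Bernoulli laws. For $f_k$, choose $p_0<1$ with $D_f(0\|p_0)>A\rho$. For $0<q<p<1$ we have $\partial_qD_f<0<\partial_pD_f$. So near $p_0$, the function $g$ is smooth, takes values in $(0,1)$, and has positive derivative. For $L_1$, choose $p_0\in(\rho/2,1)$, so that $g(p)=p-\rho/2$ near $p_0$.

*The construction.* The MDP consists of $M$ disjoint copies of a block with states $s_0,\dots,s_4$. Their rewards are $0,\frac12,1-\eta,1,0$. An action has *parameter* $p$ if it leads to $s_1$ with probability $p$ and to $s_0$ otherwise.

Unless stated otherwise, all actions have parameter $p_0$, and we take $\eta=0$ and $p_*=p_0$. Leftover states are unreachable copies of $s_2$ in the first block. Each block has one unknown $p\in I$, which enters only at $s_3$. Thus $v_0=V(s_0)$ does not depend on $p$, and
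$$
V(s_1)=v_0+\tfrac12,\qquad V(s_2)=v_0+1-\eta.
$$

Consider a state whose actions are identical. By convexity, the uniform policy and the one-action worst-case law form a saddle pair under either rectangularity. For E we evaluate the uniform policy, so all targets use the same operator at such a state.

The distribution $\mu$ will be uniform on the copies of one state. Hence $V(\mu)=M^{-1}\sum_iF(p_i)$ for some function $F$. Also $d(s)\le H/M$, so $S_{\rm eff}\ge M\ge S/6$. Every two-point worst-case law below has parameter bounded away from $0$ and $1$, and so has variance at least $c$. It remains to find a kink of $F$, and to check regularity at $s_4$ in cases (a) and (b).

In these two cases, all actions at $s_3$ have parameter $p$. Then $V(s_3)=v_0+v(p)$, where
$$
v(p)=1+\tfrac\gamma2\big(g(p)-g(p_0)\big).
$$
All actions at $s_4$ lead to $(s_0,s_1,s_2,s_3)$ with the known law
$$
\nu=\Big(z^2,\ z(1-z),\ \frac{1-z}2,\ \frac{1-z}2\Big),
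$$
and $\mu$ is uniform on the copies of $s_4$. So $F(p)=\gamma v_0+\gamma\Gamma(v(p))$, where
$$
\Gamma(v)=\min_{D_f(q\|\nu)\le\rho}q\,u_v,\qquad u_v=(0,\tfrac12,1-\eta,v)^\top.
$$

Any minimizer has $q(s_0)\ge\nu(s_0)$. Otherwise, moving mass to $s_0$ from a state with $q>\nu$ would lower the objective without raising the divergence. Its variance is thus at least $z^2\Gamma(v)^2$. For small $c_0$, regularity follows once $z\ge c$ and $\Gamma(1)\ge c$.

*Case (a).* Put $\eta=1-v(p_0-\delta)$, which is of order $\delta$. Define a distribution $q^*$ by
$$
q^*/\nu\ \propto\ (1,\ 2^{1-\beta},\ \eta^{\beta-1},\ 0).
$$
At $\eta=0$, the divergence $D_f(q^*\|\nu)$ tends to $0$ as $z\to1$ and to $\infty$ as $z\to0$. By continuity, for every small $\eta$ it equals $\rho$ for some $z$ in a fixed compact subset of $(0,1)$. Use this $z$.

The ball is $\{q:\|q/\nu\|_{L^k(\nu)}\le c_\rho\}$, where $c_\rho^k=1+k(k-1)\rho$. Hölder's inequality gives
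$$
\Gamma(v)\ge1-c_\rho\|(1-u_v)_+\|_{L^\beta(\nu)},
$$
and $q^*$ attains equality when $v\ge1$. So $\Gamma$ is constant for $v\ge1$, and $\Gamma(1)\ge q^*(s_1)/2\ge c$. The same bound and monotonicity give $0\le\Gamma(1)-\Gamma(v)\le C(1-v)^\beta$ for $v<1$.

At $v=1-\eta$, the states $s_2$ and $s_3$ have the same value and the same nominal mass. Split the mass $q^*(s_2)$ equally between them. The objective remains $\Gamma(1)$, and the divergence drops by at least $c\eta^{(\beta-1)k}=c\eta^\beta$. By convexity we may then mix in the point mass at $s_0$ with weight $c'\eta^\beta$ and remain feasible. Hence $\Gamma(1)-\Gamma(1-\eta)\ge c\eta^\beta$, and $F$ has a kink of order $\beta$.

*Case (b).* Fix $z\in(0,1-\rho/2)$ and put $b=(1-z)/2$. The adversary moves mass $\rho/2$ from the highest values to $s_0$. So near $1$, the slope of $\Gamma$ is $(b-\rho/2)_+$ on the right and $\min\{b,2b-\rho/2\}$ on the left. These slopes differ. Also $\Gamma(1)\ge z(1-z)/2$, and $v(p)$ is affine. Thus $F$ has a kink of order $1$.

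*Case (c).* At $s_3$, the first action has parameter $p_0$ and the others have parameter $p$. Let $\mu$ be uniform on the copies of $s_3$. Up to a constant, $F(p)=\frac\gamma2\max\{g(p_0),g(p)\}$. This has a kink of order $1$.

*Case (d).* Use the same MDP as in (c), but define $p_*\in(0,p_0)$ by $D_f(p_*\|p_0)=A\rho$. By the minimax theorem, $F(p)=\frac\gamma2u(p)$ up to a constant, where
$$
u(p)=\min\big\{u:\ D_f(u\|p_0)+(A-1)D_f(\min\{u,p\}\,\|\,p)\le A\rho\big\}.
$$
For $p\le p_*$ we have $u(p)=p_*$. For $p>p_*$, the minimizer lies in $(p_*,p)$ and satisfies
$$
D_f(p_*\|p_0)-D_f(u\|p_0)=(A-1)D_f(u\|p).
$$
The left side is of order $u-p_*$, and the right side is of order $(p-u)^2$. For small $c_0$ it follows that $u(p)-p_*$ is of order $(p-p_*)^2$. So $F$ has a kink of order $2$.

In each case the remaining observations do not depend on the $p_i$, and Lemma B.5 applies. ∎

**Proof of Corollary 3.1.** On $\mathfrak M_S$ we have $\operatorname{Var}(d\xi)\le C/N$. The upper bounds follow from Theorems 3.1 and 3.2.

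For the lower bound $c/\sqrt N$, give all actions at all copies of $s_3$ one common parameter $p$, and let $\mu$ be uniform on these copies. Up to a constant, the target is $\gamma g(p)/2$. For a small $c$, the data laws at $p=p_0$ and $p=p_0+c/\sqrt N$ are within total variation distance $1/4$. The two targets differ by order $N^{-1/2}$.

The other term comes from Theorem 3.3(a), except for O$_s$ with $k\le2$, where it comes from Theorem 3.3(d). ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** The variable $d\xi$ is a sum of independent centered terms, each bounded by $C\|d\|_2/n\le C\sigma/n$. By the Berry–Esseen theorem, $\sqrt n\,d\xi/\sigma$ is within Kolmogorov distance $C/\sqrt n$ of $Z$.

(a) The bound is trivial unless $n\ge C\log N$. Use the notation and the event of Section B.1. We have
$$
\widehat d-d=\gamma\,\widehat d\,(\widehat{\mathbf Q}-\mathbf Q)G,\qquad\|\widehat d\|_1=H.
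$$
By (4), each row of $(\widehat{\mathbf Q}-\widetilde{\mathbf Q})G$ has $\ell_1$ norm at most $C\epsilon^\alpha$. Each row of $(\widetilde{\mathbf Q}-\mathbf Q)G$ is an average of $n$ independent centered vectors of bounded Euclidean norm. Its expected norm is at most $C/\sqrt n$. By McDiarmid's inequality, all these norms are at most $C\epsilon$ with probability $1-1/N$.

Hence $\|\widehat d-d\|_2\le C\epsilon^\alpha$. Equations (4) and (6), with Lemma 2.1(d), also give $\max_s|\widehat\sigma_s-\sigma_s|\le C\epsilon^\alpha$. Together with Theorem 3.1, this yields
$$
\Big|\frac{\widehat\sigma}\sigma-1\Big|+\frac{\sqrt n}\sigma\big|\widehat V(\mu)-V(\mu)-d\xi\big|\le C\sqrt{\frac{S_{\rm eff}}{n^\alpha}}\,\log N
$$
with probability at least $1-2/N$. A shift or relative rescaling of size $t\le1/2$ changes the normal distribution function by $O(t)$. This proves (a).

(b) Since $(k-1)(\beta-1)=1$ for $k>1$, the sample size condition makes the remainder in Theorem 3.2 of order $o(\sigma/\sqrt n)$. It also gives $L\omega^2=o(\|d\|_2^2)$. For KL both statements are immediate.

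With probability tending to one, $\|\widehat V-V\|_\infty\le L/\sqrt{m_0}$ and $\mathcal E$ holds. Lemma B.3 then gives
$$
\|\check d-d\|_2^2\le2LY+CN^{-4}=o_P(\|d\|_2^2).
$$
By the proof of (a), $\max_s|\widehat\sigma_s-\sigma_s|\to0$ in probability. So $\check\sigma/\sigma\to1$ in probability, and Slutsky's lemma completes the proof. ∎

**Proof of Theorem 4.2.** The function $g$ is not affine on any interval $(p',1)$. If it were, $D_f(g(p)\|p)$ would tend to $0$ or $\infty$ as $p\to1$, instead of equaling $\rho$. We may therefore choose $p_0$ in Section B.3 with $g''(p_0)\ne0$. Give every action in every block the parameter $p_0$, and evaluate a deterministic policy.

The values in a block are bounded functions of its parameters, and they are smooth near the true parameters. Taylor expansion gives
$$
\mathbb E\widehat V(s_i)=V(s_i)+\frac{b_i}n+O(n^{-3/2}),\qquad\operatorname{Var}\widehat V(s_i)=O(1/n),
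$$
for constants $b_i$. Near the true parameters,
$$
\widehat V(s_3)=1+\gamma\big[\widehat V(s_0)+g(\widehat p_3)(\widehat V(s_1)-\widehat V(s_0))\big].
$$
The empirical parameter $\widehat p_3$ is independent of $(\widehat V(s_0),\widehat V(s_1))$. Therefore
$$
b_3=\gamma\Big[(1-g(p_0))b_0+g(p_0)b_1+\tfrac14g''(p_0)p_0(1-p_0)\Big].
$$
So one of $b_0,b_1,b_3$ is nonzero. Let $\mu$ be uniform on the copies of the corresponding state.

The blocks are independent. Hence $\widehat V(\mu)$ has bias of magnitude at least $c/n$ and standard deviation $O((nS)^{-1/2})$. With probability tending to one, $\widehat\sigma_s\le C$ and $\widehat d(s)\le H/M$ for all $s$. The interval then has length $O((nS)^{-1/2})$. When $n/S\to0$, both the standard deviation and the length are $o(1/n)$, so the coverage tends to zero. ∎
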